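\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Optimal Cost of Simulation and Transform Methods for the Left Tail of Positive Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The left tail of a positive Gaussian quadratic form is commonly computed from simulation runs or from values of its Laplace transform. In this paper, we determine how many such calls are needed. A call is an exact transform evaluation, a run of the importance sampling scheme of Ben Issaid, Alouini, and Tempone, or an exponentially twisted run. For forms with at most $N$ terms and total non-centrality at most $N$, the optimal worst-case number of calls for relative error $\eps$ is of order $\min\{N,\log\log N+\log(1/\eps)\}$. The lower bound covers adaptive, nonlinear, and randomized methods, and a deterministic scheme attains it. For central forms with condition number at most two, thresholds at most half the mean, and fixed $\eps$, the optimal number is asymptotic to $\log\log N/\log(1+\sqrt2)$. In contrast, a linear inversion formula whose nodes and weights do not depend on the form needs order $N$ terms in the worst case.
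\end{abstract}
\begin{IEEEkeywords}
Importance sampling, left tail, positive quadratic forms, Laplace transform inversion, bounded relative error, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Outage probabilities of diversity receivers and miss probabilities of energy detectors are left tails of positive quadratic forms in Gaussian vectors. These probabilities are small, so a method for computing them is judged by its relative error $\eps$.

The classical methods work with the transform of the form. Imhof \cite{imhof} and Davies \cite{davies} integrate the characteristic function, while Rice \cite{rice} and Helstrom \cite{helstrom} integrate along contours through a saddle point. Ram\'irez-Espinosa \emph{et al.} \cite{ramirez} combine derivatives of the transform at one point, and the formulas collected by Abate and Whitt \cite{aw} combine its values at fixed nodes. The absolute error of the latter is governed by rational approximation of the exponential function \cite{tws,dp}. A recent survey \cite{survey} reports that standard implementations of the Imhof and Davies methods lose relative accuracy in the tails and are still tuned by experiment.

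Ben Issaid, Alouini, and Tempone \cite{bat} proposed importance sampling (IS) as an alternative. For a fixed form with $N$ terms, their estimator needs $\mathcal O(\eps^{-2})$ runs as the threshold tends to zero, and their bound on the implied constant is exponential in $N$. They presented this bounded relative error property as a guarantee that the transform methods lack. IS for large $N$ was later studied, for identically distributed terms, in \cite{brhrt}. A run and a transform evaluation both take $\mathcal O(N)$ operations, so the comparison made in \cite{bat} raises a precise question: if the two can be combined freely, how few suffice? We are not aware of an earlier lower bound for this problem that grows with $N$, or that covers adaptive methods.\\
\textbf{Contributions:} We count calls, each of which is an exact transform evaluation, a run of the scheme of \cite{bat}, or an exponentially twisted run. $(i)$ For forms with at most $N$ terms and total non-centrality at most $N$, the optimal worst-case number of calls is of order
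\begin{align*}
\min\{N,\ \log\log N+\log(1/\eps)\}
\end{align*}
(Theorem \ref{main}). Thus the guarantee of \cite{bat} can be made uniform in the threshold and the eigenvalues, and $\eps^{-2}$ can be lowered to $\log(1/\eps)$, but no method built from these calls removes the dependence on $N$. $(ii)$ For central forms with condition number at most two, thresholds at most half the mean, and fixed $\eps$, the leading constant is $1/\log(1+\sqrt2)$. The lower bound persists if an error factor of $e^{\sqrt N}$ is tolerated. $(iii)$ Every linear inversion formula with fixed nodes and weights and fewer than $cN$ terms is wrong by a factor exponential in $N$ on some ill-conditioned form, and the order $N$ is sharp (Proposition \ref{fixed}). This proves the criticism made in \cite{bat} for that class of formulas.

Section \ref{setting} sets up the problem and gives a lower bound on the probability of interest. Section \ref{review} reviews the methods and defines their cost. We present the optimal scheme in Section \ref{scheme} and the matching lower bounds in Section \ref{lower}. Section \ref{comparison} treats fixed formulas. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\beta=1+\sqrt2$.

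\section{Problem Setting}\label{setting}
Let $\bm X$ be a non-degenerate Gaussian vector in $\mathbb R^N$, let $\bm\Sigma$ be positive definite, and let $\gamma_0>0$. After diagonalization \cite{bat}, the probability of interest is
\begin{align}
P=\mathbb P(\bm X^T\bm\Sigma\bm X\le\gamma_0)=\mathbb P\Big(S_N=\sum_{i=1}^N\lambda_i(Z_i+\alpha_i)^2\le\gamma_0\Big),
\end{align}
where $\lambda_i>0$ and the $Z_i$ are independent standard Gaussian variables. We call $(\bm\lambda,\bm\alpha,\gamma_0)$ an instance. The Laplace transform $M(z)=\mathbb E[e^{-zS_N}]$ extends to $\mathbb C\setminus(-\infty,0)$ as $e^{K(z)}$, where
\begin{align}
K(z)=-\sum_{i=1}^N\Big[\frac12\log(1+2\lambda_iz)+\frac{\alpha_i^2\lambda_iz}{1+2\lambda_iz}\Big].
\end{align}
For every $s>0$, we have the absolutely convergent inversion integral
\begin{align}\label{brom}
P=\frac1{2\pi\ii}\int_{s-\ii\infty}^{s+\ii\infty}e^{\phi(z)}dz,\qquad \phi(z)=\gamma_0z+K(z)-\log z.
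\end{align}
With $b_i=2\lambda_is/(1+2\lambda_is)$ and $a_i=1/(2\lambda_i)$, differentiation gives
\begin{align}
s\phi'(s)&=\gamma_0s-1-\frac12\sum_{i=1}^N\big[b_i+\alpha_i^2b_i(1-b_i)\big],\label{d1}\\
\phi''(z)&=\frac1{z^2}+\sum_{i=1}^N\Big[\frac1{2(z+a_i)^2}+\frac{\alpha_i^2a_i}{(z+a_i)^3}\Big].\label{d2}
\end{align}
Hence $\phi$ has a unique minimizer $s_*$ on $(0,\infty)$. Let $D$ be any number with $D\ge2+N+\|\bm\alpha\|^2$. Then
\begin{align}\label{range}
1\le\gamma_0s_*\le D,\qquad 1\le s^2\phi''(s)\le D\quad(s>0).
\end{align}
Comparing \eqref{d2} term by term, we also have, for $|z-s|\le s/2$,
\begin{align}\label{curv}
|\phi''(z)|\le8\phi''(s),\qquad\text{and}\quad\phi''(z)\ge\phi''(s)/4\ \text{ if $z$ is real}.
\end{align}
The next proposition takes the place of the Marcum-Q bound of \cite{bat}. Its idea, to bound a tilted log-concave density at its mean, is used for volumes of polyhedra by Barvinok and Rudelson \cite{br}.

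\begin{proposition}\label{lowP}
For every instance,
\begin{align}
P\ge\frac{e^{\phi(s_*)}}{\sqrt{2\pi e\,\phi''(s_*)}}\ge\frac{e^{\gamma_0s_*}M(s_*)}{\sqrt{2\pi eD}}.
\end{align}
\end{proposition}
\begin{proof}
Since $S_N$ is a convex function of $\bm Z$, its distribution function is log-concave by Pr\'ekopa's theorem. Therefore $f(x)=s_*e^{-s_*x}\mathbb P(S_N\le x)/M(s_*)$ is a log-concave density. Its mean is $1/s_*-K'(s_*)=\gamma_0$ and its variance is $\phi''(s_*)$. Jensen's inequality and the Gaussian bound on entropy give
\begin{align*}
\log f(\gamma_0)\ge\int f\log f\ge-\tfrac12\log\big(2\pi e\,\phi''(s_*)\big).
\end{align*}
We conclude using $f(\gamma_0)=Pe^{-\phi(s_*)}$ and \eqref{range}.
\end{proof}

\section{Review of IS and Transform Methods}\label{review}
A \emph{call} is one of the following three operations. We write $\mathcal L$ for the likelihood ratio.
\begin{itemize}
\item A \emph{scaled run} with a chosen $\theta>0$ draws the $Z_i+\alpha_i$ independently from $\mathcal N(0,\theta\gamma_0/\lambda_i)$ and returns $(S_N,\mathcal L)$. The estimator of \cite{bat} takes $\theta=1/N$.
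\item A \emph{twisted run} with a chosen $s\ge0$ draws $S_N$ from its law reweighted by $e^{-sS_N}/M(s)$ and returns $S_N$ and $\mathcal L=e^{sS_N}M(s)$. Naive Monte Carlo takes $s=0$.
\item A \emph{transform evaluation} at a chosen node $z\in\mathbb C\setminus(-\infty,0)$ returns $K(z)$, and hence $K(\bar z)$. We count nodes with multiplicity: after $z_1,\dots,z_k$, the values $K(w),\dots,K^{(j-1)}(w)$ are known whenever $w$ occurs $j$ times among $z_1,\bar z_1,\dots,z_k,\bar z_k$. Thus a real node gives $K$ and $K'$, and repeating a node gives further derivatives.
\end{itemize}
In the left tail, all five estimates compared in \cite{bat} are computed from such calls: naive Monte Carlo, IS, Imhof's integral, the saddle-point approximation, and the formula of \cite{ramirez}.

A \emph{method} is told the number of terms and $\gamma_0$. It chooses its calls adaptively, possibly at random, and outputs an arbitrary measurable function $\hat P$ of the answers and its random choices. For a class $\mathcal F$ of instances, let $n(\mathcal F,\eps)$ be the least $n$ such that some method making at most $n$ calls satisfies
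\begin{align}
\mathbb P\big(|\hat P-P|\le\eps P\big)\ge1/2\quad\text{on every instance in }\mathcal F.
\end{align}
We consider two classes. The class $\mathcal Q_N$ consists of all instances with at most $N$ terms and $\|\bm\alpha\|^2\le N$. Its subclass $\mathcal R_N$ consists of those with $\bm\alpha=\bm0$, $\lambda_{\max}\le2\lambda_{\min}$, and $\gamma_0$ at most half the mean of the form.

We will deform \eqref{brom} to the contour $\mathcal C_r$ formed by the arc $\{re^{\ii\vartheta}:|\vartheta|\le2\pi/3\}$ and the rays $\{\rho e^{\pm2\pi\ii/3}:\rho\ge r\}$, or to a translate of it to the right. This is allowed because $M(z)/z=\mathcal O(|z|^{-3/2})$ at infinity in $|\arg z|\le2\pi/3$. Let $\mathcal B=\{\vartheta:|\re\vartheta|\le5\pi/6,\ |\im\vartheta|\le1\}$. If $g$ is analytic on $\mathcal B$, the $q$-point Gauss--Legendre rule for $\int_{-2\pi/3}^{2\pi/3}g$ has error at most \cite[Thm. 19.3]{atap}
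\begin{align}\label{GL}
Ce^{-cq}\max_{\mathcal B}|g|.
\end{align}
We also use the elementary inequality
\begin{align}\label{sector}
|1+w|\ge(1+|w|)\cos(5\pi/12)\ge(1+|w|)/4,\qquad|\arg w|\le5\pi/6.
\end{align}

\section{Proposed Scheme}\label{scheme}
The scheme brackets $s_*$ by bisection, refines it by Hermite interpolation, and then integrates along an arc centered near $s_*$. Line search by interpolation is classical \cite{tamir}, as are saddle-point contours \cite{rice,helstrom} and contours that grow with the required accuracy \cite{tws}. What we need is a choice of arc that makes the error bound uniform over all instances.

\begin{proposition}\label{upper}
Let $0<\eps\le1/2$. Given $D$, a deterministic method achieves $|\hat P-P|\le\eps P$ on every instance with $2+N+\|\bm\alpha\|^2\le D$, using at most
\begin{align}
\log_2\log D+\log_\beta\log D+C\log(1/\eps)
\end{align}
transform evaluations. On $\mathcal R_N$, with $D=N+2$, the first term can be omitted.
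\end{proposition}
\begin{proof}
\emph{Step 1: bracketing.} A real node gives the sign of $\phi'$. By \eqref{range}, bisection in $\log s$ finds $y$ with $|s_*/y-1|\le16^{-4}$ in $\log_2\log D+C$ calls.

For an instance of $\mathcal R_N$, we may take $N$ to be its actual number of terms. We have
\begin{align*}
\mathbb E[S_N]/2\ge\gamma_0\ge-K'(s_*)\ge\mathbb E[S_N]/(1+2\lambda_{\max}s_*).
\end{align*}
So every $b_i$ is at least $1/3$ at $s_*$, and \eqref{d1} gives $\gamma_0s_*\ge D/6$. In this case $C$ calls suffice.

\emph{Step 2: refinement.} Rescale so that $y=1$, and put $W=\phi''(1)$. Set $y_1=y_2=1$, $e_1=e_2=16^{-4}$, and
\begin{align*}
e_{k+1}=16^{2k+1}e_k\prod_{j<k}e_j^2,\qquad k\ge2.
\end{align*}
Writing $e_k=16^{-1-\ell_k}$, we find $\ell_2=3$, $\ell_3=6$, and $\ell_{k+1}=2\ell_k+\ell_{k-1}$ for $k\ge3$. Hence $e_k$ is non-increasing and $\ell_k\ge\beta^{k-1}$.

Suppose that $k\ge2$ and $|y_j-s_*|\le e_j$ for $j\le k$. Let $\phi_k$ be the Hermite interpolant of $\phi$ at the double nodes $y_1,\dots,y_k$. Let $y_{k+1}$ minimize $|\phi_k'|$ on $I_k=[y_k-e_k,y_k+e_k]$. By \eqref{curv}, $\phi$ differs from its tangent at $1$ by at most $W$ on $|z-1|\le1/2$. Hermite's remainder formula on the boundary of this disc gives, for $|z-y_k|\le2e_k$,
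\begin{align*}
|\phi(z)-\phi_k(z)|\le2W16^k\prod_{j\le k}|z-y_j|^2\le2W16^{2k}\prod_{j\le k}e_j^2.
\end{align*}
By Cauchy's estimate, $|\phi'-\phi_k'|\le We_{k+1}/8$ on $I_k$. Since $s_*\in I_k$, it follows that $|\phi'(y_{k+1})|\le We_{k+1}/4$. Then \eqref{curv} yields $|y_{k+1}-s_*|\le e_{k+1}$. After $\log_\beta\log D+C$ calls, we therefore have a point $s$ with $|s/s_*-1|\le1/(4D)$.

\emph{Step 3: integration.} Two calls at $s$ give $\tau=s\phi'(s)$ and $r_0=(s^2\phi''(s))^{-1/2}\le1$. Integrating the bound on $\phi''$ in \eqref{range} shows that $|\tau|\le1/4$, and so $\phi(s)\le\phi(s_*)+1$ by convexity. Proposition \ref{lowP} and \eqref{curv} now give
\begin{align}\label{pref}
se^{\phi(s)}r_0\le CP.
\end{align}
Substituting $z=s(1+\zeta)$ in \eqref{brom}, we obtain, for any $r>0$,
\begin{align}\label{int}
P=\frac{se^{\phi(s)}}{2\pi\ii}\int_{\mathcal C_r}e^{\tau\zeta+\psi(\zeta)}d\zeta,
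\end{align}
where
\begin{align*}
\psi(\zeta)=\zeta-\log(1+\zeta)+\frac12\sum_{i=1}^N\Big[b_i\zeta-\log(1+b_i\zeta)+\frac{\alpha_i^2(1-b_i)b_i^2\zeta^2}{1+b_i\zeta}\Big].
\end{align*}
Since $w-\log(1+w)=\int_0^1vw^2(1+vw)^{-1}dv$, there is a positive measure $\nu$ on $[0,1]$, of mass $1/(2r_0^2)$, such that
\begin{align}\label{mix}
\psi(\zeta)=\int\frac{\zeta^2}{1+b\zeta}\,\nu(db).
\end{align}
Consequently $1/4\le\psi(r_0)\le1/2$. Moreover, for $\rho>0$, $\psi(\rho)/\rho$ increases and $\psi(\rho)/\rho^2$ decreases.

Let $L\ge1$. Starting from $r_0$, double $r$ until $\psi(r)\ge4L$. Then $\psi(r)\le16L$ and $r\le64Lr_0$, so this takes at most $CL$ calls. For $\zeta=\rho e^{\pm2\pi\ii/3}$,
\begin{align*}
\re\frac{\zeta^2}{1+b\zeta}=-\frac{\rho^2(1+b\rho)}{2(1-b\rho+b^2\rho^2)}\le-\frac{\rho^2}{2(1+b\rho)},
\end{align*}
so that $\re\psi(\zeta)\le-\psi(\rho)/2$. Also $\rho\le2\psi(\rho)+1$, because $\psi(\rho)\ge\rho-\log(1+\rho)$. On the rays of $\mathcal C_r$ we thus have
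\begin{align*}
\re(\tau\zeta+\psi(\zeta))\le\frac18-\frac{\psi(\rho)}4\le\frac18-\frac{L\rho}r.
\end{align*}
The rays contribute at most $Cr_0e^{-L}$ to the integral in \eqref{int}, and we discard them.

For $\zeta=re^{\ii\vartheta}$ with $\vartheta\in\mathcal B$, \eqref{sector} and \eqref{mix} give $|\psi(\zeta)|\le4\psi(er)\le CL$, and $|\tau\zeta|\le CL$ as well. The integrand on the arc, as a function of $\vartheta$, is therefore bounded by $r_0e^{CL}$ on $\mathcal B$. By \eqref{GL}, a rule with $CL$ nodes has error at most $r_0e^{-L}$. In view of \eqref{pref}, the total error is at most $Ce^{-L}P$. We take $L=\log(C/\eps)$.
\end{proof}

\begin{remark}\label{allN}
The function $K'$ is rational, with numerator and denominator of degrees at most $2N-1$ and $2N$. Two such functions that agree at $4N$ points coincide. Hence $4N$ calls determine $K$, and therefore $P$, exactly.
\end{remark}

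\section{Lower Bounds}\label{lower}
We construct forms whose transform is a power of a random polynomial. On these forms, a transform evaluation is a linear measurement of the coefficients, and a run reveals almost nothing more. The use of a Gaussian prior against adaptive methods is standard in information-based complexity \cite{tww}. Limits on the speed of root finding \cite{bww,nrw} are the closest precedent we know for Proposition \ref{dim}.

\subsection{A family of hard instances}
Fix positive integers $d$ and $m$, and set
\begin{align*}
x_k^0=1+\frac k{d+1},\qquad p_0(z)=\prod_{k=1}^d\Big(1+\frac z{x_k^0}\Big).
\end{align*}
The norm of a polynomial is the Euclidean norm of its coefficients. Let $\mathcal H$ be the real span of $z,z^2,\dots,z^{d-2}$, let $G$ be a standard Gaussian element of $\mathcal H$, and put
\begin{align}
p=p_0+\eta G,\qquad\eta=e^{-Ad},
\end{align}
where $A$ is a large absolute constant. We call $p$ \emph{admissible} if $\|G\|\le d$. This has probability at least $1-1/d$.

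For nodes $z_1,z_2,\dots$, define $\omega_0=1$ and
\begin{align}
\omega_k(z)=\prod_{j\le k}\frac{(z-z_j)(z-\bar z_j)}{(1+|z_j|)^2}.
\end{align}
The absolute values of the coefficients of $\omega_k$ sum to at most $1$. A \emph{rule} is a deterministic procedure that chooses $z_1,\dots,z_n$ adaptively, receives the remainder of $p$ modulo $\omega_k$ as its $k$th answer, and outputs $\hat P$.

\begin{proposition}\label{reduce}
There are absolute constants $A_0$ and $d_0$ such that the following holds for $A\ge A_0$, $d\ge d_0$, and any fixed $0<\gamma_0\le md/3$.
\begin{enumerate}
\item[(a)] An admissible $p$ equals $\prod_k(1+z/x_k)$, with $x_k\in(1,2)$ and $|x_k-x_k^0|<\sqrt\eta$. The central form with eigenvalues $1/(2x_k)$, each repeated $2m$ times, has $M=p^{-m}$ and gives an instance of $\mathcal R_{2md}$.
\item[(b)] Suppose that a method with $n\le d$ calls meets some accuracy requirement with probability at least $1/2$ on each of these instances. Then there is a rule with $n$ nodes such that, with probability at least $1/3$, $p$ is admissible and the output meets the requirement.
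\end{enumerate}
\end{proposition}
\begin{proof}
(a) For large $A_0$ we have $\sqrt\eta<1/(2d+2)$. At the points $-x_k^0\pm\sqrt\eta$, the polynomial $p_0$ has opposite signs and modulus at least
\begin{align*}
2^{-d}\sqrt\eta\,\frac{(k-1)!\,(d-k)!}{(2d+2)^{d-1}}\ge e^{-Cd}\sqrt\eta.
\end{align*}
At the same points $|p-p_0|\le2^dd\eta$, which is smaller if $A_0$ is large. This locates all $d$ roots of $p$, and $p(0)=1$. The two highest coefficients of $p$ and $p_0$ agree, so
\begin{align}\label{inv}
\prod_kx_k=\prod_kx_k^0,\qquad\sum_kx_k=\sum_kx_k^0=\frac{3d}2.
\end{align}
By Jensen's inequality, the mean of the form is $m\sum_k1/x_k\ge2md/3\ge2\gamma_0$.

(b) We imitate each call using at most one node. Let $K_0$ correspond to $p_0$. For non-real $z$, the sum $\sum_k|\arg(z+x_k)-\arg(z+x_k^0)|$ is the total angle subtended at $z$ by disjoint bounded real intervals, so it is less than $\pi$. Hence $K=K_0-m\log(p/p_0)$ with the principal logarithm. Transform evaluations are therefore reproduced exactly from the remainders.

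For the runs we use the following fact (compare \cite{meckes}). If $U$ and $U^0$ have log-concave densities and $\mathbb E[(U-U^0)^2]\le\kappa^2\mathbb V[U^0]$ with $\kappa\le1/2$, then their laws are within $C\sqrt\kappa$ in total variation. To see this, scale so that $\mathbb V[U^0]=1$. A log-concave density is unimodal and is at most the reciprocal of its standard deviation \cite[Lemma 5.5]{lv}, so both densities are at most $2$. Adding an independent uniform variable on $[0,w]$ therefore moves each law by at most $Cw$. The two smoothed laws differ by at most $\kappa/w$, and we take $w=\sqrt\kappa$.

Let $\Gamma_1,\dots,\Gamma_d$ be independent Gamma variables of shape $m$ and scale $1$, and let $T$ be their sum. Below, $U^0$ denotes $U$ with $x_k^0$ in place of $x_k$. A scaled run returns
\begin{align*}
2\theta\gamma_0T\quad\text{and}\quad\mathcal L=e^{T-2\theta\gamma_0TU}\prod_k(2\theta\gamma_0x_k)^m,\qquad\text{where }U=\sum_kx_k\frac{\Gamma_k}T.
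\end{align*}
The product is known by \eqref{inv}. The Dirichlet vector $(\Gamma_k/T)_k$ is log-concave, exchangeable, and independent of $T$. Exchangeability and \eqref{inv} give
\begin{align*}
\frac{\mathbb E[(U-U^0)^2]}{\mathbb V[U^0]}=\frac{\sum_k(x_k-x_k^0)^2}{\sum_k(x_k^0-3/2)^2}\le C\eta.
\end{align*}
A twisted run produces the value $-K'(s)+U$, where now $U=\sum_k(\Gamma_k-m)/(x_k+s)$. This variable is log-concave, and $\mathbb E[(U-U^0)^2]\le\eta\mathbb V[U^0]$. One node at $s$ supplies $K(s)$ and $K'(s)$.

In both cases, replacing $U$ by $U^0$ changes the law of the answer by at most $C\eta^{1/4}$. For each admissible $p$, the imitation thus succeeds with probability at least $1/2-Cd\eta^{1/4}$. We define it arbitrarily on answers that no admissible $p$ produces, and add dummy nodes if necessary. Averaging over $G$ and fixing all other random inputs gives the rule.
\end{proof}

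Let $\mathcal H_k=\{h\in\mathcal H:\omega_k\text{ divides }h\}$. The first $k$ answers of a rule reveal exactly the component of $G$ orthogonal to $\mathcal H_k$. By induction on $k$, the component in $\mathcal H_k$ is conditionally standard Gaussian. We record one consequence.

\begin{remark}\label{line}
Let $h\in\mathcal H_n$ be a unit vector determined by the answers. Given the answers and the component of $G$ orthogonal to $h$, the coordinate $\xi=\langle G,h\rangle$ is standard Gaussian, while the nodes and $\hat P$ are fixed. If any two values of $\xi$ at which an event occurs differ by at most $w$, then that event has probability at most $w$.
\end{remark}

\subsection{Dependence on the dimension}
\begin{proposition}\label{dim}
Let $N$ be sufficiently large. If a method with $n$ calls achieves $e^{-\sqrt N}\le\hat P/P\le e^{\sqrt N}$ with probability at least $1/2$ on every instance of $\mathcal R_N$, then
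\begin{align}
n\ge\log_\beta\log N-\log_\beta\log\log N-C.
\end{align}
\end{proposition}
\begin{proof}
We may assume that $n\le2\log\log N$. Take $A=A_0$, $d=\max\{2n+4,d_0\}$, $m=\lfloor N/(2d)\rfloor$, $t=d/3$, and $\gamma_0=mt$. Consider the rule given by Proposition \ref{reduce}. For admissible $p$, let
\begin{align*}
J(p)=\max_{s\ge0}p(s)e^{-ts}.
\end{align*}
The maximizer $s(p)$ solves $\sum_k1/(s+x_k)=t$. It therefore lies in $(1,2)$, and $1\le J(p)\le3^d$. The Chernoff bound and Proposition \ref{lowP} give $J^{-m}/\sqrt{2\pi e(N+2)}\le P\le J^{-m}$. An accurate output thus satisfies
\begin{align}\label{acc}
|\log\hat P+m\log J(p)|\le2\sqrt N.
\end{align}
We show that the rule is unlikely to place a node very close to $s(p)$, and that $J(p)$ then remains too uncertain for \eqref{acc}.

Let $R=e^{Bd}$, where $B$ is a large constant chosen in Step 2, and let $\delta_k=R^{-\beta^k}$. Define $E_0=[1,2]$ and
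\begin{align*}
E_k=\Big\{x\in E_{k-1}:\ |x-z_k|\ge\delta_k,\ \ \omega_k(x)+|\omega_k'(x)|\ge\frac{\delta_k}{16}\omega_{k-1}(x)\Big\}.
\end{align*}
For $x\in[1,2]$ we have $1+|z_k|\le3+|x-z_k|$, and hence
\begin{align}\label{factor}
\frac{|x-z_k|^2}{(1+|z_k|)^2}\ge\frac{\min\{|x-z_k|^2,1\}}{16}.
\end{align}
Using the identity $\beta^k+2\sum_{j=1}^{k-1}\beta^j=\beta^{k+1}-\sqrt2\beta$ for $k\ge1$, we obtain, on $E_k$,
\begin{align}\label{good}
\omega_k\ge16^{-k}\prod_{j\le k}\delta_j^2,\qquad\omega_k+|\omega_k'|\ge16^{-k}R\,\delta_{k+1}.
\end{align}
Both inequalities also hold for $k=0$.

\emph{Step 1: two intervals of length $2\delta_k$ cover $E_{k-1}\setminus E_k$.} One interval covers the points with $|x-z_k|<\delta_k$. Suppose that $x\in E_{k-1}$ violates the second condition in the definition of $E_k$. For real $y$, put
\begin{align*}
q(y)=|y-z_k|^2,\qquad g=\omega_{k-1}'/\omega_{k-1},\qquad u=q'+qg.
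\end{align*}
By \eqref{factor}, $x$ lies in the interval $I=\{y:q(y)<\delta_k\}$, and so $1+|z_k|\le4$. Since $\omega_k'=\omega_{k-1}u/(1+|z_k|)^2$, we also have $|u(x)|<\delta_k$. It suffices to show that $u'\ge1$ on $I$ whenever such an $x$ exists.

For $k=1$ we have $u'=2$. For $k\ge2$, the identity $\beta(\beta-2)=1$ gives $\delta_k\le\delta_{k-1}^2/R$. The interval $I$ has length at most $2\sqrt{\delta_k}$ and meets $E_{k-1}$, so it is at distance at least $\delta_{k-1}/2$ from the zeros of $\omega_{k-1}$. There are at most $d$ such zeros. On $I$ we get $|g|\le2d/\delta_{k-1}$, $|g'|\le4d/\delta_{k-1}^2$, and, for large $B$,
\begin{align*}
u'=2+q'g+qg'\ge2-4d/\sqrt R-4d/R\ge1.
\end{align*}

\emph{Step 2: $s(p)$ is unlikely to leave $E_n$.} Condition on the first $k<n$ answers, which determine $z_{k+1}$. For $x\in E_k$, let $\Lambda_x(h)=h'(x)-th(x)$. The polynomials $h_1=z(z-x)\omega_k$ and $h_2=z\omega_k$ belong to $\mathcal H_k$, have norm at most $3$, and satisfy
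\begin{align*}
\Lambda_x(h_1)=x\omega_k(x),\qquad\Lambda_x(h_2)=x\omega_k'(x)+(1-tx)\omega_k(x).
\end{align*}
The norm of $\Lambda_x$ on $\mathcal H_k$ is therefore at least $c(\omega_k(x)+|\omega_k'(x)|)/d$. By \eqref{good}, $\Lambda_x(p)$ is conditionally Gaussian with standard deviation at least $e^{-Cd}R\delta_{k+1}$.

Let $I'$ be one of the two intervals covering $E_k\setminus E_{k+1}$. We may assume that it meets $E_k$, and we fix $x\in I'\cap E_k$. If $p$ is admissible and $s(p)\in I'$, then $\Lambda_{s(p)}(p)=0$ gives
\begin{align*}
|\Lambda_x(p)|\le2\delta_{k+1}\max_{[1,2]}|p''-tp'|\le e^{Cd}\delta_{k+1}.
\end{align*}
This inequality has conditional probability at most $e^{Cd}/R$, with $C$ independent of $B$. Choose $B$ so large that $2de^{Cd}/R\le1/6$, and sum over the $2n$ intervals. Then, with probability at least $1/3-1/6$, the polynomial $p$ is admissible, $s(p)\in E_n$, and \eqref{acc} holds. Call this event $\mathcal E$.

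\emph{Step 3: $J(p)$ remains uncertain.} Apply Remark \ref{line} with $h=z\omega_n/\|z\omega_n\|$. By \eqref{good}, $h\ge\omega_n\ge\exp(-Cd\beta^n)$ on $E_n$. Suppose that $\mathcal E$ occurs at $\xi<\tilde\xi$, with polynomials $p$ and $\tilde p$. Evaluating $\tilde p$ at $s(p)$ gives
\begin{align*}
J(\tilde p)-J(p)\ge\eta(\tilde\xi-\xi)\,h(s(p))\,e^{-2t}\ge(\tilde\xi-\xi)\exp(-Cd\beta^n).
\end{align*}
On the other hand, \eqref{acc} gives $J(\tilde p)-J(p)\le4\cdot3^d\sqrt N/m$. Since $m\ge N/(4d)$, we conclude that
\begin{align*}
1/6\le\mathbb P(\mathcal E)\le\exp(Cd\beta^n)/\sqrt N.
\end{align*}
The claim follows because $d\le C\log\log N$.
\end{proof}

\subsection{Dependence on the accuracy}
For fixed linear formulas, a bound of order $\log(1/\eps)$ follows from the known limits of rational approximation to $e^z$ on the negative axis; see \cite{tws}. We prove such a bound for all methods.

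\begin{proposition}\label{accuracy}
For $N\ge1$ and $0<\eps\le1/2$, we have $n(\mathcal R_N,\eps)\ge c\min\{N,\log(1/\eps)\}$.
\end{proposition}
\begin{proof}
At least one call is needed, since $P$ takes all sufficiently small positive values on one-term instances with $\gamma_0=1$. At the cost of a constant factor, we may then assume that the method makes $n\ge d_0$ calls. Put $k=4n$, $d=2k+2$, and $m=1$. If $N<2d$, there is nothing to prove. Otherwise, we show that $\eps\ge e^{-Cd}$. The constants in Steps 1 and 2 do not depend on $A$.

\emph{Step 1: choice of the threshold.} Define the entire functions
\begin{align*}
F(\gamma)=\frac1{2\pi\ii}\oint_{|z|=4}\frac{e^{\gamma z}}{p_0(z)^2}dz,\qquad\Delta(\gamma)=\det\big[F^{(i+j)}(\gamma)\big]_{0\le i,j<k}.
\end{align*}
On $|z|=4$, every admissible polynomial, including $p_0$, has modulus at least $1$. The entries of the matrix are thus at most $e^{Cd}$ in modulus for $|\gamma|\le d$.

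Expanding $p_0^{-2}$ at infinity gives $F(\gamma)=a\gamma^{2d-1}/(2d-1)!+\mathcal O(\gamma^{2d})$, where $a=\prod_j(x_j^0)^2\ge1$. We also have
\begin{align*}
\det\Big[\frac1{(2d-1-i-j)!}\Big]_{0\le i,j<k}=\pm\prod_{i<k}\frac{i!}{(2d-1-i)!}.
\end{align*}
Indeed, after row $i$ is multiplied by $(2d-1-i)!$, column $j$ is a monic polynomial of degree $j$ in $2d-1-i$, which leaves a Vandermonde determinant. It follows that $\tilde\Delta(w)=\Delta(dw)/w^{k(2d-k)}$ is entire, is bounded by $e^{Cdk}$ on the unit disc, and satisfies
\begin{align*}
|\tilde\Delta(0)|\ge\prod_{i<k}\frac{i!}{d^i}\cdot\frac{d^{2d-1-i}}{(2d-1-i)!}\ge(4e)^{-dk}.
\end{align*}
The two-constants theorem in the unit disc slit along $[1/4,1/3]$ gives
\begin{align*}
|\tilde\Delta(0)|\le\Big(\max_{[1/4,1/3]}|\tilde\Delta|\Big)^{c_0}\Big(\max_{|w|=1}|\tilde\Delta|\Big)^{1-c_0},
\end{align*}
where $c_0>0$ is the harmonic measure of the slit at $0$. We can therefore fix $\gamma_0\in[d/4,d/3]$ with
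\begin{align}\label{hankel}
|\Delta(\gamma_0)|\ge e^{-Cdk}.
\end{align}

\emph{Step 2: a direction that the nodes miss.} Let $z_1,\dots,z_n$ be any nodes. On real polynomials $u$ of degree at most $d-3$, define
\begin{align*}
\Lambda(u)=\frac1{2\pi\ii}\oint_{|z|=4}\frac{e^{\gamma_0z}u(z)}{p_0(z)^2}dz,
\end{align*}
so that $\Lambda(z^{i+j})=F^{(i+j)}(\gamma_0)$. Let $\Pi$ be the orthogonal projection onto the multiples of $\omega_n$ in this space, and let $\rho$ be the norm of $\Lambda\Pi$.

The functional $\Lambda-\Lambda\Pi$ vanishes on these multiples. Its $k\times k$ Hankel matrix thus annihilates the multiples of $\omega_n$ of degree less than $k$, which form a space of dimension $k-2n=k/2$. The Hankel matrix of $\Lambda\Pi$ has operator norm at most $k\rho$. Hence half of the singular values of $[\Lambda(z^{i+j})]$ are at most $k\rho$, and the others are at most $e^{Cd}$. By \eqref{hankel}, $\rho\ge e^{-C_1d}$ for an absolute constant $C_1$. Choose a multiple $u$ of $\omega_n$ with $\|u\|=1$ and $\Lambda(u)=-\rho$. Then $h=zu$ is a unit vector in $\mathcal H_n$.

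\emph{Step 3: conclusion.} For admissible $p$, the probability of interest is
\begin{align*}
P(p)=\frac1{2\pi\ii}\oint_{|z|=4}\frac{e^{\gamma_0z}}{zp(z)}dz.
\end{align*}
Its derivative in the direction $h$ equals $\rho$ at $p_0$. On the circle, $|p^{-2}-p_0^{-2}|\le2|p-p_0|\le2\cdot4^dd\eta$. So the derivative at any admissible $p$ differs from $\rho$ by at most $e^{C_2d}\eta$, with $C_2$ independent of $A$. Fix $A=\max\{A_0,C_1+C_2+1\}$. The derivative is then at least $\rho/2$ throughout the convex set of admissible polynomials.

Now take the rule given by Proposition \ref{reduce}, with $h$ chosen from its nodes. Two probabilities for which the same output is accurate differ by at most $2\eps$. Remark \ref{line} gives $1/3\le4\eps e^{(A+C_1)d}$, as required.
\end{proof}

\subsection{The optimal number of calls}
\begin{theorem}\label{main}
For all $N\ge3$ and $0<\eps\le1/2$,
\begin{align}
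c\min\Big\{N,\log\log N+\log\frac1\eps\Big\}&\le n(\mathcal R_N,\eps)\le n(\mathcal Q_N,\eps)\nonumber\\
&\le C\min\Big\{N,\log\log N+\log\frac1\eps\Big\}.
\end{align}
Moreover, for fixed $\eps$ and $N\to\infty$,
\begin{align}
n(\mathcal R_N,\eps)=\frac{\log\log N}{\log(1+\sqrt2)}+\mathcal O(\log\log\log N).
\end{align}
The upper bounds are attained deterministically, by transform evaluations alone.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition \ref{upper}, with $D=2N+2$ on $\mathcal Q_N$, and Remark \ref{allN}. The lower bounds follow from Propositions \ref{dim} and \ref{accuracy}, since $\min\{N,a+b\}\le a+\min\{N,b\}$ for $a\ge0$. For bounded $N$, it suffices that one call is needed.
\end{proof}

\begin{remark}
In the proof of Proposition \ref{dim} we have $d(\log\frac32-\frac13)\le\log J\le d\log3$, so $\log(1/P)$ is of order $N$. At fixed accuracy, these instances need order $\log\log\log(1/P)$ calls. A cost independent of $P$, which \cite{bat} obtains for each fixed form, is thus impossible uniformly over forms in this model.
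\end{remark}

\begin{remark}
The eigenvalues of the hard instances have even multiplicity. These instances are therefore also Hermitian forms in circularly symmetric complex Gaussian vectors, and the lower bounds apply to that setting too.
\end{remark}

\begin{remark}
Theorem \ref{main} counts calls in exact arithmetic. It does not bound the running time of algorithms that use the individual eigenvalues in other ways. We have not optimized the constants or studied rounding errors, and we make no claim about CPU times.
\end{remark}

\section{Comparison with Fixed Inversion Formulas}\label{comparison}
A \emph{fixed formula} of order $n$ is an approximation
\begin{align}
\hat P=\sum_j\sum_{l=0}^{n_j-1}w_{jl}M^{(l)}(z_j),\qquad\sum_jn_j=n,
\end{align}
whose nodes $z_j\in\mathbb C\setminus(-\infty,0)$ and complex weights may depend on $N$ and $\gamma_0$, but not on $\bm\lambda$ or $\bm\alpha$. Examples are the formula of \cite{ramirez} and the Euler, Talbot, and Gaver--Stehfest formulas of \cite{aw}. Methods that adapt their step size to the form are not of this type. The lower bound below follows the idea of Tur\'an's power sum method \cite{turan}.

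\begin{proposition}\label{fixed}
(a) For sufficiently large $N$ and every fixed formula of order $n\le cN$, there is a central form with $N$ terms for which $|\hat P|/P\notin[e^{-cN},e^{cN}]$.

(b) For $0<\eps\le1/2$ and each $\gamma_0$, some fixed formula of order at most $C(D+\log(1/\eps))$ has relative error at most $\eps$ on all forms with $2+N+\|\bm\alpha\|^2\le D$.
\end{proposition}
\begin{proof}
By scaling, we take $\gamma_0=1$.

(a) Suppose that $1/B\le|\hat P|/P\le B$ on all central forms with $N$ terms. Let $1\le k\le N/2$. Give $2k$ eigenvalues the value $1/(2x)$ and let the others tend to zero. By continuity, the bounds hold for $M(z)=x^k/(x+z)^k$.

Now let $x\to0$, so that $P\sim x^k/k!$. The non-zero nodes contribute $\mathcal O(x^k)$ to $\hat P$. A node at zero contributes a polynomial in $1/x$, which must vanish because $\hat P\to0$. Hence
\begin{align*}
x^{-k}\hat P\to u_k=\sum_{z_j\ne0}q_j(k)z_j^{-k},\qquad1/B\le k!\,|u_k|\le B,
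\end{align*}
where $q_j$ is a polynomial of degree less than $n_j$.

Put $a=\lfloor N/4\rfloor$, assume that $1\le n\le a/2-1$, and let $v_l=a!\,a^lu_{a+l}$ for $|l|<a$. Then
\begin{align}\label{bump}
|v_0|\ge\frac1B,\qquad|v_l|\le B\frac{a!\,a^l}{(a+l)!}\le B\exp\Big(-\frac{|l|(|l|-1)}{4a}\Big).
\end{align}
The form of $u_k$ shows that $\sum_{j=0}^n\chi_jv_{l+j}=0$, whenever all indices are in range, for some monic polynomial $\chi(z)=\sum_j\chi_jz^j=\prod_{j=1}^n(z-\zeta_j)$. Let
\begin{align*}
g(z)=\sum_{|l|<a}v_lz^{-l},\qquad Q=\prod_j(1+|\zeta_j|)\ge\sum_j|\chi_j|.
\end{align*}
By the recurrence, $\chi g$ has at most $2n$ non-zero coefficients. Their exponents are at most $3a/2$ in absolute value, and they involve only those $v_l$ with $|l|\ge a-n$. For $1\le|z|\le1.01$, \eqref{bump} gives
\begin{align*}
|\chi(z)g(z)|\le2nQBe^{-a/16}(1.01)^{3a/2}\le2nQBe^{-a/25}.
\end{align*}
The average of $\log(|\rho-y|/(1+y))$ over $\rho\in[1,1.01]$ is at least $-C$, uniformly in $y\ge0$. So, for some $\rho$ in this interval,
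\begin{align*}
\min_{|z|=\rho}|\chi(z)|\ge\prod_j\big|\rho-|\zeta_j|\big|\ge e^{-Cn}Q.
\end{align*}
Since $v_0$ is the mean of $g$ on that circle, we get $1/B\le2nBe^{Cn-a/25}$. For small $c$ and large $N$, the condition $n\le cN$ thus forces $B>e^{cN}$.

(b) By Proposition \ref{lowP} and \eqref{range}, $P\ge M(D)/\sqrt{2\pi eD}$. For $|z|\ge D$ and $|\arg z|\le5\pi/6$, \eqref{sector} gives $|1+2\lambda_iz|\ge(1+2\lambda_iD)/4$ and $|\lambda_iz/(1+2\lambda_iz)|\le2$. Therefore
\begin{align*}
|M(z)|\le2^Ne^{5\|\bm\alpha\|^2/2}M(D)\le e^{CD}P.
\end{align*}
Move the integral \eqref{brom} to $\mathcal C_r$, with $r=C'(D+\log(1/\eps))$ for a large constant $C'$. The rays contribute at most $Ce^{CD-r/2}P\le\eps P/2$. On the arc $z=re^{\ii\vartheta}$, the integrand $e^zM(z)$ is bounded by $e^{Cr}P$ for $\vartheta\in\mathcal B$. By \eqref{GL}, the Gauss--Legendre rule with $Cr$ nodes has error at most $\eps P/2$, and this rule is a fixed formula.
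\end{proof}

\begin{remark}
The forms used in part (a) are ill-conditioned, unlike those of Section \ref{lower}. On $\mathcal Q_N$ at fixed accuracy, the best fixed formula has order $\Theta(N)$, whereas the best adaptive method makes $\Theta(\log\log N)$ calls.
\end{remark}

\section{Conclusion}
We determined, up to absolute constants, how many scaled runs, twisted runs, and transform evaluations are needed for the left tail of forms with at most $N$ terms and total non-centrality at most $N$. The answer is $\min\{N,\log\log N+\log(1/\eps)\}$, and the runs do not lower this order. Fixed inversion formulas need order $N$ terms for bounded relative error. The leading constant at fixed accuracy is $1/\log(1+\sqrt2)$ on $\mathcal R_N$. On $\mathcal Q_N$, our upper and lower bounds on it differ by $1/\log2$, and we leave this gap open.

\end{document}
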